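# Non-Compliant Bandits with Few Audits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit algorithm that runs inside a larger system may have its actions replaced downstream. Feature-based algorithms for this problem are told the fate of every proposal, which requires tracing every request through the system. We ask how many of these reports are needed. In our model, rewards are linear in $d$ features and each of $s$ downstream checks follows a logistic compliance model. The agent sees all $n$ rewards but can audit the checks in only $m$ rounds. We show that $\tilde\Theta(d\sqrt n)$ audits are necessary and sufficient to keep the $\tilde O(d\sqrt n)$ regret of full feedback. With fewer audits, the minimax regret climbs a staircase: at long horizons, regret $\tilde O(d^{j/2}\sqrt n)$ takes $\tilde\Theta(d\,n^{1/j})$ audits, for every integer $2\le j<2^{s+1}$. One algorithm, `AuditUCB`, attains all of these steps and the slopes between them. Without audits, the regret is $\tilde\Omega(\min\{n,d^{2^s}\sqrt n\})$, although the model is well specified and has only $(s+1)d$ parameters.

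## 1 INTRODUCTION

In a contextual bandit, an agent repeatedly chooses among actions described by features and learns from their rewards. When the mean reward is linear in $d$ features, the regret over $n$ rounds can be kept at $\tilde O(d\sqrt n)$ [1]. This guarantee presumes that the agent knows which action earned each reward.

Kveton et al. [11] studied *non-compliant bandits*, where a downstream system may overwrite the proposed action. Their algorithm `CompUCB` fits a linear reward model and a logistic compliance model, and has $\tilde O(d\sqrt n)$ regret. It reads the taken action in every round. This signal can be much harder to obtain than the reward. A click comes back by itself, while finding out what the user saw may require joining the logs of several services. We call such a lookup an *audit*. Kveton et al. also discuss the opposite extreme, a *single model* that maps proposals directly to rewards. They argue that it is hard to learn because the downstream system is complex. This raises a question. If the downstream system is simple and correctly modeled, how many audits does the agent need?

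We know of no earlier answer. Other works on non-compliance [3, 4, 10, 17] treat the taken action as observed or latent, without a budget. In bandits with budgeted feedback [6, 13], the budget applies to the reward. Ignoring unaudited rounds reduces our problem to that one, where the rate for linear bandits is $nd/\sqrt m$ with $m$ observations [6]. Matching full feedback in this way takes about $n$ audits. Technically, the closest work is on rewards that are degree-$k$ powers of a linear function. There, optimism gives $\tilde O(d^{(k+1)/2}\sqrt n)$ regret [7, 15], and Huang et al. [7] prove a lower bound of order $d^{k/2}\sqrt n$ on the unit ball.

We determine the minimax regret with $m$ audits, up to logarithmic factors, for all $m\ge d\,n^{1/2^{s+1}}$. With one check, as in [11], the answer has three plateaus, at $d\sqrt n$, $d^{3/2}\sqrt n$, and $d^2\sqrt n$. The reason is that an error in the compliance model can cancel an error in the reward model, up to a high order. Rewards then see only a power of the error, while audits see the error itself. The audit budget decides which powers are too small to matter, and each remaining power costs a factor of $\sqrt d$.

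Section 2 defines the problem and Section 3 presents the algorithm. Section 4 states and discusses the bounds, and Section 5 lists what remains open. The main proofs are in the appendices.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$, $\|x\|_V^2=x^\top Vx$, and $\mu(x)=1/(1+e^{-x})$. Unmarked norms are Euclidean, and $x^{\otimes l}$ is the $l$-th Kronecker power. We assume $2\le d\le n$. The number of checks $s$, the norm bound $S$, and the orders $j$ and $k$ below are constants, on which other constants may depend. A tilde in $\tilde O$, $\tilde\Omega$, or $\tilde\Theta$ hides powers of $\log n$.

### 2.1 Downstream Checks

Actions are vectors in the unit ball of $\mathbb R^d$. In round $t\in[n]$, the agent receives a compact action set $\mathcal A_t$ and proposes $A_t\in\mathcal A_t$. As in [1, 8], the set may depend on the history and on the unknown parameters.

The proposal is examined by $s\ge1$ *checks*. Their verdicts $C_{t,i}\sim\mathrm{Ber}(\mu(A_t^\top\psi_{*,i}))$, $i\in[s]$, are conditionally independent. The taken action is $\tilde A_t=\kappa(A_t,C_t)$, where the *replacement rule* $\kappa$ is continuous, maps into the unit ball, and satisfies $\kappa(a,\mathbf 1)=a$. The reward $Y_t\in[0,1]$ has conditional mean $\tilde A_t^\top\theta_*$.

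The agent knows $\kappa$. It thus knows what each check does, but not when the check intervenes. The unknown parameter $\omega_*=(\theta_*,\psi_{*,1},\dots,\psi_{*,s})$ lies in $\Omega=\{\omega\in\mathbb R^q:\|\omega\|\le S\}$, where $q=(s+1)d$ and $S\ge1$.

Let $J=s+2^s$. For a proposal $a$, let $M_a$ be the $J\times q$ matrix with $M_a\omega=(w,v)$, where $w_i=a^\top\psi_i$ for $i\in[s]$ and $v_c=\kappa(a,c)^\top\theta$ for $c\in\{0,1\}^s$. Its rows have norm at most one. The mean reward of proposing $a$ is $r(a;\omega)=\rho(M_a\omega)$, where

$$\rho(w,v)=\sum_c p_c(w)v_c,\qquad p_c(w)=\prod_{i=1}^s\mu(w_i)^{c_i}(1-\mu(w_i))^{1-c_i}.$$

### 2.2 Audits

The agent always observes $Y_t$. After any round, it may *audit* that round or an earlier one, which reveals its verdicts. It may do so at most $m\le n$ times. The regret is

$$R(n)=\mathbb E\Big[\sum_{t=1}^n\max_{a\in\mathcal A_t}r(a;\omega_*)-r(A_t;\omega_*)\Big],$$

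and $R^*(n,m)$ denotes its minimax value over the instances above.

The case $s=1$ and $\kappa(a,0)=0$ is *censoring*. There $r(a;\omega)=\mu(a^\top\psi)\,a^\top\theta$, and $R(n)$ is the regret of Kveton et al. [11]. In general, $r$ is the mean reward in their single model.

## 3 ALGORITHM

`AuditUCB` uses audits only to locate the parameter roughly. The remaining accuracy comes from the rewards of unaudited rounds.

**Algorithm 1** `AuditUCB`: Optimism with audits.

For $t=1,\dots,n$:

1. Compute the confidence set $\Omega_t$ in (1).
2. Choose $(A_t,\omega_t)\in\arg\max_{a\in\mathcal A_t,\,\omega\in\Omega_t}r(a;\omega)$.
3. Propose $A_t$ and observe $Y_t$.
4. Audit round $t$ if (2) holds.

### 3.1 Model Estimation

Write $M_t=M_{A_t}$, and let $\mathcal I_t$ be the set of audited rounds before round $t$. An audit yields the vector

$$Z_t=\big((C_{t,i})_i,\ (Y_t\mathbb 1\{C_t=c\})_c\big)\in[0,1]^J.$$

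Its conditional mean is $\zeta(M_t\omega_*)$, where $\zeta(w,v)=((\mu(w_i))_i,(p_c(w)v_c)_c)$. We fit both kinds of feedback by least squares, following Russo and Van Roy [15]:

$$\begin{aligned}\mathcal L_t(\omega)&=\sum_{\ell<t}(Y_\ell-r(A_\ell;\omega))^2+\sum_{\ell\in\mathcal I_t}\|Z_\ell-\zeta(M_\ell\omega)\|^2,\\ \Omega_t&=\{\omega\in\Omega:\mathcal L_t(\omega)\le\min\nolimits_\Omega\mathcal L_t+\beta\}.\end{aligned}\tag{1}$$

The radius $\beta=\Theta(d\log n)$ comes from Lemma 6.

### 3.2 Audit Rule

As in selective sampling [2, 6], we audit the proposals that earlier audits cover poorly. Let $V_t=I_q+\sum_{\ell\in\mathcal I_t}M_\ell^\top M_\ell$ and $\bar m=\min\{m,d\sqrt n\}$. Round $t$ is audited when

$$\operatorname{tr}(M_tV_t^{-1}M_t^\top)>\eta,\qquad \eta=\frac{2q\log(1+nJ)}{\bar m}.\tag{2}$$

If $\eta>1$, the algorithm never audits.

## 4 ANALYSIS

We begin with the upper bound. The algorithm does not depend on $j$.

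**Theorem 1.** *For any $m\ge1$, `AuditUCB` makes at most $m$ audits. For every fixed integer $j\ge2$, its regret is*

$$R(n)=\tilde O\big(d^{j/2}\sqrt n+n\,(d^2/m)^{j/2}\big).$$

*When $s=1$, it is also $\tilde O\big(d^2\sqrt n+n\,(d^2/m)^{5/2}\big)$.*

*Proof.* See Appendix A. □

**Theorem 2.** *Let $1\le k<2^{s+1}$ be an integer, and let $d\ge c_0\log n$ for a large enough constant $c_0$. Then for any $m\ge0$,*

$$R^*(n,m)=\tilde\Omega\big(\min\{n,\ d^{(k+1)/2}\sqrt n,\ n\,(d^2/m)^{k/2}\}\big).$$

*Proof.* See Appendix B. □

**Corollary 3.** *Theorem 2 is tight up to logarithmic factors whenever $d\,n^{1/(k+1)}\le m\le d\,n^{1/k}$. For $s=1$ and $k=3$, it is also tight whenever $(d^6n)^{1/5}\le m\le d\,n^{1/3}$.*

*Proof.* In the first bound of Theorem 1, the first term is the larger one exactly when $m\ge d\,n^{1/j}$. So $j=k+1$ gives $\tilde O(d^{(k+1)/2}\sqrt n)$. For $k\ge2$, the choice $j=k$ gives $\tilde O(n(d^2/m)^{k/2})$. For $k=1$, the last term of the minimum is redundant because $m\le n$. Also, $R(n)\le n$. In the additional range, the second bound of Theorem 1 is $\tilde O(d^2\sqrt n)$. □

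For one check and $n\ge d^4$, the corollary reads as follows.

| Audits $m$ | Minimax regret, up to logarithms |
|---|---|
| $d\sqrt n$ to $n$ | $d\sqrt n$ |
| $\sqrt{dn}$ to $d\sqrt n$ | $nd^2/m$ |
| $d\,n^{1/3}$ to $\sqrt{dn}$ | $d^{3/2}\sqrt n$ |
| $(d^2n)^{1/3}$ to $d\,n^{1/3}$ | $nd^3/m^{3/2}$ |
| $(d^6n)^{1/5}$ to $(d^2n)^{1/3}$ | $d^2\sqrt n$ |

In general, let $2\le j<2^{s+1}$ and $n\ge d^{j+1}$. Then $d\,n^{1/j}$ audits give regret $\tilde O(d^{j/2}\sqrt n)$. Dividing this budget by $\tau\in[1,d^{1/j}]$ multiplies the minimax regret by $\tilde\Omega(\tau^{j/2})$. At $m=0$, Theorem 2 gives $\tilde\Omega(\min\{n,d^{2^s}\sqrt n\})$, while full feedback gives $\tilde O(d\sqrt n)$ for any constant $s$. A single model is therefore statistically expensive even when it is exactly right.

Theorem 2 uses action sets that react to past proposals, and checks that replace actions. Audits still matter if either feature is removed.

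**Theorem 4.** *(a) Under the conditions of Theorem 2, there is a fixed action set of size $O(d^k)$ on which the minimax regret is $\tilde\Omega(\min\{n,\ d^{k/2}\sqrt n,\ n(d/m)^{k/2}\})$.*

*(b) Under censoring, with $d\ge c_0\log^2n$, the minimax regret is $\tilde\Omega(\min\{n,\ d^{5/4}\sqrt n,\ nd^2/m^2\})$.*

*Proof.* See Appendix B. □

Part (b) concerns the exact objective of `CompUCB`, whose regret bound thus cannot be attained from rewards alone. All of our lower bounds use binary rewards, such as clicks. With a known continuous noise law, the shape of the reward distribution could reveal compliance.

We now describe the two main ideas. The upper bound expands the mean reward around $\omega_*$. Audits make the terms of degree $j$ and higher small, and the other terms form a linear model of dimension $O(d^{j-1})$. Treating the small terms as misspecification would inflate them by the square root of that dimension [12], and the slopes would not match. We instead keep them as features, regularized by Kronecker powers of $V_t$. Splitting features into a head and a tail is a known device [9, 18]. Our regularizer changes with every audit, which we handle with a Schur complement (Lemma 7).

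The lower bound makes the two models cancel, so that the mean reward varies as the $k$-th power of a linear function. The environment then removes every direction in which the agent has been successful. Each removal discloses only $O(\log n)$ nats, much as in the sparse vector technique [5]. The agent cannot build on partial knowledge, and so needs $\Omega(d)$ nats, which it collects at its initial slow rate. Jun et al. [9] suggested such a signal-to-noise count for bilinear rewards, and Huang et al. [7] showed that it fails on a fixed ball. Mutual information arguments for ridge bandits appear in [14]. Jin [8] shows, by a different construction, that adaptive action sets raise the regret of finite-armed linear bandits.

## 5 CONCLUSIONS

A non-compliant bandit with a known replacement rule needs only $\tilde\Theta(d\sqrt n)$ reports from downstream to match full feedback. Below that budget, the regret alternates between slopes, where audits help, and plateaus, where additional audits gain at most logarithmic factors.

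Three questions remain. First, we do not have matching bounds below the ranges of Corollary 3. In particular, we do not know whether the last plateau for one check extends to $m=0$. Second, our bounds for the restricted settings of Theorem 4 do not match. Third, our results are statistical. `AuditUCB` optimizes over a non-convex set, and we give neither an efficient implementation nor experiments.

## A PROOF OF THEOREM 1

If $m>d\sqrt n$, then substituting $\bar m$ for $m$ makes the second term of each bound at most the first. So it suffices to prove the bounds with $\bar m$. If $\eta>1$, they follow from $R(n)\le n$. Assume $\eta\le1$.

**Number of audits.** Each audit multiplies $\det V_t$ by $\det(I_J+M_tV_t^{-1}M_t^\top)>1+\eta\ge e^{\eta/2}$. Since $V_{n+1}\preceq(1+nJ)I_q$, there are at most $\bar m$ audits. The audited rounds contribute at most $d\sqrt n$ to the regret.

**Confidence sets.** We work on the event of Lemma 6, whose failure adds at most $1$ to the regret. On this event, $\mathcal L_t(\omega_*)\le\min\mathcal L_t+\beta$, and so $\omega_*\in\Omega_t$. Also $\mathcal L_t(\omega_t)\le\mathcal L_t(\omega_*)+\beta$, which gives

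$$\sum_{\ell<t}\big(r(A_\ell;\omega_t)-r(A_\ell;\omega_*)\big)^2+\sum_{\ell\in\mathcal I_t}\|\zeta(M_\ell\omega_t)-\zeta(M_\ell\omega_*)\|^2\le4\beta.\tag{3}$$

On $[-S,S]^J$, the inverse of $\zeta$ is Lipschitz. Indeed, $\mu'$ and $p_c$ are bounded away from zero there, and

$$p_c(w)|v_c-v_c'|\le|p_c(w)v_c-p_c(w')v_c'|+S|p_c(w)-p_c(w')|.$$

Hence $\Delta_t=\omega_t-\omega_*$ satisfies $\|\Delta_t\|_{V_t}^2\le\beta'$ for some $\beta'=O(\beta)$. Let $\delta^2=\eta\beta'=\tilde O(d^2/\bar m)$. For every unaudited round $\ell\le t$, the audit rule and $V_t\succeq V_\ell$ give

$$\|M_\ell\Delta_t\|\le\delta.\tag{4}$$

We may assume $J\delta^2\le1/4$, since otherwise the bounds again follow from $R(n)\le n$.

**Expansion.** For $y\in[-S,S]^J$, let $F_y(h)=\rho(y+h)-\rho(y)$. The sigmoid is holomorphic and bounded on the strip $|\mathrm{Im}\,w|\le1$. So $F_y$ is holomorphic on the complex unit polydisc and bounded there by a constant $B$. By Cauchy's estimates, its Taylor coefficients are at most $B$ in absolute value. Thus

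$$F_y(h)=\sum_{l\ge1}T_l(y)^\top h^{\otimes l},\qquad T_l(y)\in\mathbb R^{J^l},\quad\|T_l(y)\|\le BJ^{l/2}.$$

Let $K=j+\lceil\log_2n\rceil$. Define vectors $x_t$ and $u_t$ with blocks

$$x_{t,l}=(M_t^\top)^{\otimes l}\,T_l(M_t\omega_*),\qquad u_{t,l}=\Delta_t^{\otimes l},\qquad l\in[K].$$

By (4), for every unaudited $\ell\le t$,

$$\big|r(A_\ell;\omega_t)-r(A_\ell;\omega_*)-x_\ell^\top u_t\big|\le B\sum_{l>K}2^{-l}\le B/n.\tag{5}$$

**Summing the errors.** We apply Lemma 7 to the unaudited rounds. The head consists of the blocks $l<j$. Its dimension is $D=O(d^{j-1})$, and the heads of $x_t$ and $u_t$ have norm $O(1)$.

The tail consists of the blocks $j\le l\le K$. Let $\Lambda_t$ be block diagonal with blocks $(V_t/\beta')^{\otimes l}$. These matrices are nondecreasing in $t$. Marking tails by double primes, we have $\|u_t''\|_{\Lambda_t}^2\le K$ and

$$\|x_t''\|_{\Lambda_t^{-1}}^2=\sum_{l=j}^KT_l^\top\big(\beta'M_tV_t^{-1}M_t^\top\big)^{\otimes l}T_l\le B^2\sum_{l\ge j}(J\delta^2)^l\le2B^2(J\delta^2)^j,$$

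where $T_l=T_l(M_t\omega_*)$. By (3) and (5), the sum of $(x_\ell^\top u_t)^2$ over unaudited $\ell<t$ is $O(\beta)$. So Lemma 7 applies with $b=O(\log n)$ and $\epsilon=O(\delta^j)$, and

$$\sum_{t\text{ unaudited}}\min\{1,(x_t^\top u_t)^2\}=\tilde O(d^j+n\delta^{2j}).$$

By optimism and (5), the regret in an unaudited round is at most $\min\{1,|x_t^\top u_t|\}+B/n$. The Cauchy–Schwarz inequality now yields $R(n)=\tilde O(d^{j/2}\sqrt n+n\delta^j)$, which is the first bound.

**One check.** Let $s=1$, $y=(w,v_1,v_0)$, $h=(\xi,h_1,h_0)$, and $g=\mu(w)$. Let $\pi(\xi)=1-\xi/2+\xi^2/12$ be the denominator of the $[2/2]$ Padé approximant of $e^\xi$, and set

$$Q_y(h)=(1-g+ge^\xi)\,\pi(\xi).$$

Since $\mu(w+\xi)=ge^\xi/(1-g+ge^\xi)$,

$$Q_y(h)F_y(h)=g\,(v_1+h_1-\rho(y))\,e^\xi\pi(\xi)+(1-g)(v_0+h_0-\rho(y))\,\pi(\xi).$$

The coefficient of $\xi^l$ in $e^\xi\pi(\xi)$ is $(l-3)(l-4)/(12\,l!)$, which vanishes for $l=3$ and $l=4$. Therefore $Q_yF_y$ has no terms of total degree four.

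This product is also holomorphic and uniformly bounded on the polydisc, and $Q_y\in[1/5,5]$ for real $|\xi|\le1$. We can thus repeat the last two steps with $Q_yF_y$ in place of $F_y$ and $j=5$. The multiplier changes the past and current errors by constant factors only. Block $l=4$ of $x_t$ is zero and can be dropped, so $D=O(d^3)$. This gives $R(n)=\tilde O(d^2\sqrt n+n\delta^5)$. □

## B PROOFS OF THEOREMS 2 AND 4

All of our hard instances share one structure. They are indexed by $v\in\mathbb R^p$ with $\|v\|\le z_0$, where $z_0$ is a constant. Each proposal has a *direction* $x$ on the unit sphere of $\mathbb R^p$, and every direction occurs. Given the proposal, the verdicts are in one-to-one correspondence with an *outcome* $O$ in a fixed finite set. The reward $Y$ is binary.

We call this a *ridge family of order $k$* if the following hold.

- The law $P_z$ of $(O,Y)$ depends only on $z=x^\top v$.
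- The laws $P_z$ have a common support, are smooth in $z$, and do not depend on $p$ or $n$.
- The mean reward is $\varphi(z)=\varphi(0)+\gamma z^k+O(|z|^{k+1})$, with $\gamma>0$ and $\varphi(0)\in(0,1)$.

**Lemma 5.** *Consider a ridge family of order $k$ with $c'\log n\le p\le n$, for a large enough constant $c'$. With suitable adaptive action sets, every agent has worst-case regret*

$$\tilde\Omega\big(\min\{n,\ p^{(k+1)/2}\sqrt n,\ n(p^2/m)^{k/2}\}\big).$$

*With a suitable fixed set of $p^k$ directions, it has worst-case regret $\tilde\Omega(\min\{n,\ p^{k/2}\sqrt n,\ n(p/m)^{k/2}\})$.*

*Proof.* We average over a finite set of parameters, so we may take the agent to be deterministic. We may also assume that it audits no round twice.

Bounding the KL divergence by the $\chi^2$ divergence gives a constant $c_1\ge1$ with the following property. Between $P_z$ and $P_0$, in either direction, the divergence of the laws of $Y$ is at most $c_1z^{2k}$, and that of the laws of $O$ given $Y$ is at most $c_1z^2$. Shrink $z_0$ so that $2c_1z_0^2\le1$ and $|\varphi(z)-\varphi(0)-\gamma z^k|\le\gamma|z|^k/2$ on $[-z_0,z_0]$. For $\epsilon\le z_0$ and any $L>0$ with $p\ge72L^2$, it follows that

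$$\varphi(z)-\varphi(z')\ge\tfrac{\gamma}{4}2^{-k/2}\epsilon^k\quad\text{whenever }\ \tfrac{\epsilon}{\sqrt2}\le z\le\epsilon\ \text{ and }\ |z'|\le\tfrac{\epsilon L}{\sqrt p}.\tag{6}$$

Let $c_2=(128c_1)^{-1/2}$.

**Adaptive action sets.** Draw $U$ uniformly from $\{\pm1\}^p$ and set $v=\epsilon U/\sqrt p$, where

$$L^2=8\log n+12,\qquad\epsilon=\min\Big\{z_0,\ \frac{c_2\,p}{L\sqrt m},\ \frac{c_2}{L}\Big(\frac{p^{k+1}}{n}\Big)^{1/(2k)}\Big\}.$$

Let $X_t$ be the direction proposed in round $t$. Call the round a *hit* if $|X_t^\top U|>L$. Let $W_t$ be the span of the directions of the hits before round $t$. The set $\mathcal A_t$ contains all proposals whose direction is orthogonal to $W_t$.

Let $N$ be the total number of hits, and let $\Pi$ be the squared norm of the projection of $U$ on $W_{n+1}$. The directions of the hits are orthonormal, so

$$NL^2\le\Pi\le p.\tag{7}$$

In particular, the action sets are never empty, and at least $n/2$ rounds are not hits.

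Let the transcript $T$ list the rewards, hit indicators, and audited outcomes in order of occurrence. It determines the action sets and all decisions of the agent. Define a reference law $Q$ by drawing each reward from $P_0$, each audited outcome from $P_0(\cdot\mid Y_\ell)$, and each hit indicator from $\mathrm{Ber}(1/n)$. Its mass on feasible transcripts is at most one, so

$$I(U;T)\le\mathbb E\log\frac{\mathbb P(T\mid U)}{Q(T)}.$$

We expand the right side by the chain rule.

- Given $U$ and the past, a hit indicator is deterministic. It contributes $\log n$ for a hit and at most $2/n$ otherwise.
- The reward of round $\ell$ contributes at most $c_1z_\ell^{2k}$, where $z_\ell=X_\ell^\top v$.
- Until it is audited, the outcome of round $\ell$ affects the transcript only through $Y_\ell$. Its conditional law at the audit is thus $P_{z_\ell}(\cdot\mid Y_\ell)$, and it contributes at most $c_1z_\ell^2$.

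For a hit, the last two contributions total at most $1$. In all other rounds, $|z_\ell|\le\epsilon L/\sqrt p$. By the choice of $\epsilon$, and since $p\ge128$,

$$I(U;T)\le(\log n+1)\,\mathbb EN+2+c_1n\Big(\frac{\epsilon^2L^2}{p}\Big)^k+c_1m\frac{\epsilon^2L^2}{p}\le(\log n+1)\,\mathbb EN+\frac p{32}.$$

Lemma 8 and (7) now give

$$\mathbb E\Pi\le4I(U;T)+2\,\mathbb EN\le\frac{L^2}2\,\mathbb EN+\frac p8\le\frac12\mathbb E\Pi+\frac p8.$$

So $\mathbb E\Pi\le p/4$, and $\Pi\le p/2$ with probability at least $1/2$. On this event, in every round, the normalized projection of $U$ on $W_t^\perp$ is an available direction with $z\ge\epsilon/\sqrt2$. Applying (6) to the rounds that are not hits shows that the regret is $\Omega(n\epsilon^k)$, as claimed.

**Fixed action set.** This part is a standard packing argument. Let $L^2=6k\log p$. By Hoeffding's inequality and a union bound over random sign vectors, there are $p^k$ unit vectors $x_i$ whose pairwise inner products are at most $L/\sqrt p$ in absolute value. Offer the proposals with these directions, and let

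$$\epsilon=\min\big\{z_0,\ c_2L^{-1}\sqrt{p/m},\ c_2L^{-1}\sqrt p\,n^{-1/(2k)}\big\}.$$

Let $\mathbb P_i$ be the law of the observations under $v=\epsilon x_i$, and $\mathbb P_0$ their law under $v=0$. For any offered direction, the averages of $z^2$ and $z^{2k}$ over $i$ are at most $2\epsilon^2L^2/p$ and $2(\epsilon^2L^2/p)^k$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most $1/8$. By Pinsker's inequality, the expected fraction of rounds with direction $x_i$ under $\mathbb P_i$ is, on average over $i$, at most $p^{-k}+1/4\le1/2$. Then (6) gives regret $\Omega(n\epsilon^k)$. □

**Theorems 2 and 4(a).** It suffices to construct a ridge family of order $k$ with $p=\lfloor(d-2)/(s+2)\rfloor$.

For $b\in\{\pm1\}^s$, let $\lambda_b=\sum_i2^{i-1}b_i$. These numbers are distinct. So the functions $e^{\lambda_bz}$ and $ze^{\lambda_bz}$ span the solutions of a linear differential equation of order $2^{s+1}$ with constant coefficients. The derivatives of a solution at zero, of orders $0,\dots,2^{s+1}-1$, can be prescribed freely. Since $k<2^{s+1}$, after rescaling we obtain $\alpha_b,\alpha_b'\in[-1,1]$ and $\gamma_0>0$ with

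$$\sum_b(\alpha_b+\alpha_b'z)e^{\lambda_bz}=\gamma_0z^k+O(|z|^{k+1}).$$

An action has a direction $x$ and binary attributes $b$. With $\nu=(s+4)^{-1/2}$, its feature vector is

$$a(x,b)=\nu\,(1,\ \alpha_b,\ x,\ \alpha_b'x,\ b_1x,\dots,b_sx),$$

padded with zeros. This vector has norm at most one and determines $(x,b)$. The rule $\kappa$ keeps $x$ and flips attribute $i$ when check $i$ fails. The taken action thus belongs to $\mathcal A_t$, as in [11].

Let $\theta_*=\frac14(3,1,0,v,0,\dots,0)$. Let $\psi_{*,i}$ equal $2^iv/\nu$ on the block of $b_ix$ and zero elsewhere. For small $z_0$, we have $\|\omega_*\|\le1$, and the click probability $\frac\nu4(3+\alpha_b+\alpha_b'z)$ lies in $(0,1)$.

Check $i$ passes with probability $\mu(2^ib_iz)$. So attribute $i$ of the taken action is $+1$ with probability $\mu(2^iz)$, whatever was proposed. Let $O$ be the attributes of the taken action. Then $O=b$ with probability $e^{\lambda_bz}/\prod_i2\cosh(2^{i-1}z)$, and

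$$\varphi(z)=\tfrac\nu4\big(3+2^{-s}\gamma_0z^k\big)+O(|z|^{k+1}).$$

This is a ridge family of order $k$. For instance, when $s=1$ and $k=3$, the varying part of $\varphi$ is proportional to $z-\tanh z$. □

**Theorem 4(b).** Let $p=\lfloor\sqrt d\rfloor-1$ and $O=C$, and set

$$a(x)=\tfrac1{\sqrt3}(1,x,x^{\otimes2}),\qquad\psi_*=\sqrt3\,\big(0,-v,\tfrac16v^{\otimes2}\big),\qquad\theta_*=\tfrac{\sqrt3}4\big(2,v,\tfrac13v^{\otimes2}\big).$$

For small $z_0$, we have $\|\omega_*\|\le1$ and $a(x)^\top\theta_*\in(0,1)$. Since $e^{z-z^2/6}=1+z+z^2/3-z^4/36+O(|z|^5)$,

$$\varphi(z)=\frac{2+z+z^2/3}{4\,(1+e^{z-z^2/6})}=\frac14+\frac{z^4}{288}+O(|z|^5).$$

The first bound of Lemma 5, with $k=4$, gives the result. □

## C TECHNICAL LEMMAS

The first lemma is the usual least-squares bound [15]. Let $h_\ell(\omega)$ be the vector $(r(A_\ell;\omega),\zeta(M_\ell\omega))$ in audited rounds and $(r(A_\ell;\omega),0)$ in the others. Let $e_\ell(\omega)=h_\ell(\omega)-h_\ell(\omega_*)$.

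**Lemma 6.** *Let $\beta=c\,d\log n$ for a large enough constant $c$. Under `AuditUCB`, with probability at least $1-1/n$, for all $t\in[n]$ and $\omega\in\Omega$,*

$$\mathcal L_t(\omega)-\mathcal L_t(\omega_*)\ge\frac12\sum_{\ell<t}\|e_\ell(\omega)\|^2-\beta.$$

*Proof.* Let $\xi_\ell$ be the observation, $(Y_\ell,Z_\ell)$ or $(Y_\ell,0)$, minus $h_\ell(\omega_*)$. Rule (2) does not depend on $C_\ell$ or $Y_\ell$, so $\xi_\ell$ is a martingale difference. Also $\|\xi_\ell\|^2\le J+1$. The left side equals $\sum_{\ell<t}(\|e_\ell\|^2-2\xi_\ell^\top e_\ell)$. For fixed $\omega$, Hoeffding's lemma shows that

$$\exp\Big(\frac1{4(J+1)}\sum_{\ell<t}\big(2\xi_\ell^\top e_\ell-\tfrac12\|e_\ell\|^2\big)\Big)$$

is a supermartingale. Apply Ville's inequality and a union bound over a $(1/n)$-net of $\Omega$ with at most $(3Sn)^q$ points. The functions $h_\ell$ are uniformly bounded and Lipschitz, so moving $\omega$ to the net changes the sum by $O(1)$. □

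**Lemma 7.** *For $t\in[N]$, let $x_t=(x_t',x_t'')$ and $u_t=(u_t',u_t'')$ be vectors with $x_t',u_t'\in\mathbb R^D$. Let $0\prec\Lambda_1\preceq\dots\preceq\Lambda_N$ and $b,\beta\ge1$. Suppose that for all $t$,*

$$\|x_t'\|\le H,\qquad\|x_t''\|_{\Lambda_t^{-1}}\le\epsilon,\qquad\|u_t'\|^2+\|u_t''\|_{\Lambda_t}^2\le b,\qquad\sum_{\ell<t}(x_\ell^\top u_t)^2\le b\beta.$$

*Then $\sum_t\min\{1,(x_t^\top u_t)^2\}\le4b\,\big(\beta D\log(1+NH^2)+N\epsilon^2\big)$.*

*Proof.* Set $\Lambda_{N+1}=\Lambda_N$ and $G_t=\beta\operatorname{diag}(I_D,\Lambda_t)+\sum_{\ell<t}x_\ell x_\ell^\top$. Then $\|u_t\|_{G_t}^2\le2b\beta$. The Cauchy–Schwarz inequality and $\min\{1,y\}\le2\log(1+y)$ give

$$\min\{1,(x_t^\top u_t)^2\}\le4b\beta\log\big(1+\|x_t\|_{G_t^{-1}}^2\big).$$

For $G\succ0$, let $G''$ be its tail block and $\Sigma(G)$ the Schur complement of that block. Then $\det G=\det G''\det\Sigma(G)$. Moreover, $y^\top\Sigma(G)y=\min_{y''}\|(y,y'')\|_G^2$, so $\Sigma$ preserves the semidefinite order. The matrix determinant lemma, applied to $G_t$ and to $G_t''$, yields

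$$\begin{aligned}\log\big(1+\|x_t\|_{G_t^{-1}}^2\big)&=\log\big(1+\|x_t''\|_{(G_t'')^{-1}}^2\big)+\log\frac{\det\Sigma(G_t+x_tx_t^\top)}{\det\Sigma(G_t)}\\&\le\frac{\epsilon^2}\beta+\log\frac{\det\Sigma(G_{t+1})}{\det\Sigma(G_t)}.\end{aligned}$$

The inequality uses $G_t''\succeq\beta\Lambda_t$ and $G_t+x_tx_t^\top\preceq G_{t+1}$. Sum over $t$, and note that $\Sigma(G_1)=\beta I_D$ and $\Sigma(G_{N+1})\preceq(\beta+NH^2)I_D$. □

The last lemma follows the method of Russo and Zou [16].

**Lemma 8.** *Let $U$ be uniform on $\{\pm1\}^p$, let $T$ be a finite random variable, and let $P$ be an orthogonal projection of rank $N$ determined by $T$. Then $\mathbb E\|PU\|^2\le4I(U;T)+2\,\mathbb EN$.*

*Proof.* Let $U'$ be an independent copy of $U$, and let $g$ be an independent standard Gaussian vector. For fixed $P$,

$$\mathbb E\,e^{\|PU'\|^2/4}=\mathbb E\,e^{g^\top PU'/\sqrt2}\le\mathbb E\,e^{\|Pg\|^2/4}=2^{N/2}.$$

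So $\phi(u,T)=\|Pu\|^2/4-N/2$ satisfies $\mathbb E\,e^{\phi(U',T)}\le1$. The Donsker–Varadhan inequality gives $\mathbb E\,\phi(U,T)\le I(U;T)+\log\mathbb E\,e^{\phi(U',T)}\le I(U;T)$. □
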